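# THE CORNER SINGULARITY OF OPTIMAL NULL CONTROLS FOR THE ONE-DIMENSIONAL HEAT EQUATION AND LOWER BOUNDS FOR THEIR DISCRETIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yu approximate an optimal null control of the heat equation by relaxing the target to a ball of radius $1/m$, for which their fully discrete scheme has squared error at most $C(m)(h^2+\tau)$. We determine what limits such approximations in one space dimension. The control region is a finite union of separated intervals with $n\ge1$ end points inside the domain, and the bound on the control is absent or large enough. We prove that the optimal null control is a regular function plus explicit oscillating layers, one at each of these end points. In particular, it is bounded. The layers all vanish exactly for initial data in a subspace of codimension $n$. For every other datum, the squared $L^2$ error of best approximation on fitted quasi-uniform meshes with uniform time steps has exact order $h^2|\log h|+\tau$ for piecewise constants, and $h^2+\tau$ for any fixed positive degree. On arbitrary grids with $N$ degrees of freedom in time, the exact order is $N^{-2}(\log N)^3$ for piecewise constants and $N^{-2}$ for unrestricted degrees. For such data in $H^2\cap H^1_0$ we also show that $C(m)\ge c\log\log m$.

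**Key Words.** Heat equation, optimal null control, ending point state constraint, corner singularity, best approximation, lower bound.

## 1. Introduction

This paper asks how accurately an optimal null control of the heat equation can be discretized. Let $\Omega=(0,1)$, $T>0$ and $Q=\Omega\times(0,T)$. Throughout, $\omega\ne\Omega$ is a nonempty finite union of open subintervals of $\Omega$ with disjoint closures. The norm and inner product of $L^2(\Omega)$ are written $\|\cdot\|$ and $(\cdot,\cdot)$. The state equation is

$$
\partial_ty-\partial_x^2y=\chi_\omega u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{1.1}
$$

For a fixed $\nu\ge0$, put $J(u)=\frac12\int_Q(\nu y^2+u^2)\,dxdt$ and consider

$$
(\mathcal P)\qquad \min\big\{J(u)\ ;\ y(T)=0,\ \ \|u(t)\|\le L\|y_0\|\text{ for a.e. }t\big\}.
$$

The same problem without the bound on $u$ is denoted by $(\mathcal P_\infty)$, and its optimal pair by $(y^*,u^*)$. When $\nu=0$, $u^*$ is the null control of minimal $L^2$ norm.

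Wang and Yu [18, Section 7] treat $(\mathcal P)$ with $\nu=1$. Replacing $y(T)=0$ by $\|y(T)\|\le1/m$ gives a problem $(\mathcal P^m)$, and they prove that its solution $u^m$ converges in $L^2(Q)$ to the solution $\bar u$ of $(\mathcal P)$. They discretize $(\mathcal P^m)$ by linear finite elements, backward Euler steps and piecewise constant controls. Their Theorem 6.2 shows that the solution $\bar U^m_{h\tau}$ of the resulting problem $(\mathcal P^m_{h\tau})$ satisfies

$$
\|u^m-\bar U^m_{h\tau}\|^2_{L^2(Q)}\le C(m)(h^2+\tau)\qquad\text{for }h\le\bar h(m),\ \tau\le\bar\tau(m). \tag{1.2}
$$

Our aim is to decide whether this order can survive as $m\to\infty$, and how much higher degrees or better time grids could gain.

The proof of (1.2) rests on an explicit expression for $u^m$, which yields one derivative in $x$ on $\omega$ and one derivative in $t$. We look for a substitute at $m=\infty$, and meet two difficulties.

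The first is that the Slater condition fails, so there is no terminal multiplier to start from. We work with the trajectories instead. Outside $\omega$ a trajectory is determined by $n$ functions of time, where $n$ is the number of points of $\Gamma=\partial\omega\cap\Omega$. We divide their Laplace transforms by explicit outer functions, and impose $y(T)=0$ inside $\omega$ by a correction built from the eigenfunctions of a clamped beam. The Hessian of the cost then becomes a constant matrix plus a smoothing operator, and the singularity can be read off.

The second difficulty is to show that the singularity really occurs. A uniqueness theorem for the optimality system shows that if it were absent for all data at one horizon, it would be absent at all shorter horizons. We prove that this is impossible.

To state the results, call the components of $G=\Omega\setminus\bar\omega$ *gaps*. Each gap has the form $\{x\in\Omega;\,|x-x_*|<\ell\}$. Its *centre* $x_*$ is its midpoint if the gap does not touch $\partial\Omega$, and is the point of contact otherwise. We call $\ell$ its *radius*. A point $a\in\Gamma$ separates a gap, with centre $x_a$ and radius $\ell_a$, from a component $I_a$ of $\omega$. For $x\in I_a$ and $s>0$, set $\zeta_a=|x-x_a|+i\ell_a$ and

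$$
W_a(x,s)=e^{-\zeta_a^2/4s}\cdot\frac1\pi\int_0^\infty\theta^{-1/2}e^{-\zeta_a\theta/2-s\theta^2/4}\,d\theta. \tag{1.3}
$$

Set $W_a=0$ for $x\notin I_a$. We prove that, for every $y_0\in L^2(\Omega)$,

$$
u^*(x,t)=\sum_{a\in\Gamma}\operatorname{Re}\big[\kappa_aW_a(x,T-t)\big]+R(x,t)\qquad\text{in }\omega\times(0,T), \tag{1.4}
$$

where $\kappa_a\in\mathbb C$ and $R\in H^1(0,T;L^2(\omega))\cap L^2(0,T;H^2(\omega))$. When $\kappa_a\neq0$, the control therefore oscillates like $\cos\big(\ell_a^2/(2(T-t))-\phi_0\big)$ in a layer of width about $T-t$ at $a$, with an amplitude that neither grows nor decays.

It follows that $u^*$ is bounded, and that $\bar u=u^*$ once $L$ exceeds a number $L_*$ independent of $y_0$. The data for which all $\kappa_a$ vanish form a closed subspace $\mathcal X$ of codimension $n$. For $y_0\notin\mathcal X$, the squared $L^2(Q)$ distance from $u^*$ to discrete controls has the following exact orders.

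| Discrete controls | Exact order |
|---|---|
| piecewise constants, fitted quasi-uniform mesh, uniform time steps | $h^2\lvert\log h\rvert+\tau$ |
| any fixed positive degree on the same meshes | $h^2+\tau$ |
| piecewise constants in time, best grid with $N$ steps | $N^{-2}(\log N)^3$ |
| best grid and best degrees, $N$ degrees of freedom in time | $N^{-2}$ |

Thus, for these data and $L\ge L_*$, the order in (1.2) is a barrier for elements of every fixed degree, and the piecewise constants of [18] miss it by a logarithm however $m$ is chosen. If also $y_0\in H^2\cap H_0^1$, then (1.2) forces $C(m)\ge c\log\log m$.

We now describe earlier work. For parabolic problems with control constraints only, first order convergence in time is proved in [14]. Estimates of optimal order, up to logarithms, for time-optimal problems with a target ball of fixed radius are given in [3]. A penalty method for target sets with empty interior is analysed in [17]. Algebraic rates for terminal penalization are obtained in [10] when the control acts on the whole interval. For localized controls, discrete controls of bounded cost with a small terminal state are studied in [4, 12]; such bounds do not measure the distance to the optimal control.

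Oscillations of $u^*$ near $T$ are familiar from computations [16]. For boundary control, Micu and Zuazua [15] proved that the dual minimizer associated with a single Fourier mode lies in no Sobolev space of negative order; see also [2]. These results describe the ill-posedness of the problem. We know of no earlier expansion of the optimal internal control at the ending time, proof of its boundedness, or determination of its best approximation orders.

Several of our tools come from elsewhere. Describing heat trajectories by a trace at one point is the flatness method [13], and the exact class of such traces under boundary control was found by Davron and Lissy [5]. Division by an outer function is the classical Wiener–Hopf device. Heat kernels with complex sources are used in [6]. The points $x_a\pm i\ell_a$ are vertices of the square on which states reachable from the ends of the gap are holomorphic [9]. The uniqueness argument in Lemma 2.3 is of Agmon–Nirenberg type [1].

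Section 2 collects optimality conditions, and Section 3 parametrizes the trajectories. The expansion (1.4) is proved in Section 4 and the table in Section 5. Section 6 returns to the scheme of [18].

## 2. Optimality conditions for the problem $(\mathcal P_\infty)$

Write $H^{2,1}(A\times I)=H^1(I;L^2(A))\cap L^2(I;H^2(A))$. This space embeds in $C(\bar I;H^1(A))$.

A *trajectory* on $[t_1,t_2]$ is a solution $z\in C([t_1,t_2];L^2(\Omega))$ of $\partial_tz-\partial_x^2z=u_z$ with Dirichlet conditions, where $u_z$ is square integrable and vanishes outside $\omega$. It belongs to $H^{2,1}$ if $z(t_1)\in H_0^1(\Omega)$. For two trajectories put

$$
\langle y,z\rangle_{t_1,t_2}=\int_{t_1}^{t_2}\big[(u_y,u_z)+\nu(y,z)\big]dt.
$$

Let $\mathcal N$ be the Hilbert space of trajectories on $[0,T]$ with $z(0)=z(T)=0$.

We use two known facts, from [11] and [7] respectively.

**Lemma 2.1.** *(i) For every $\delta>0$ there is a continuous linear map from $L^2(\Omega)$ to $C_c^\infty(\omega\times(0,\delta))$ which assigns to each initial datum a control steering it to zero at time $\delta$.*

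*(ii) For $0<\delta\le1$, each $w\in L^2(\Omega)$ can be steered to zero at time $\delta$ by a control of $L^2$ norm at most $e^{C/\delta}\|w\|$, where $C$ depends only on $\omega$.*

By the projection theorem, $(\mathcal P_\infty)$ has a unique optimal pair, which depends linearly and continuously on $y_0\in L^2(\Omega)$. Among the trajectories from $y_0$ to $0$, it is characterized by

$$
\langle y^*,z\rangle_{0,T}=0\qquad\forall z\in\mathcal N. \tag{2.1}
$$

Its restriction to $[t_1,T]$ is optimal for the datum $y^*(t_1)$.

**Lemma 2.2.** *Let $0<t_1<T$ and $w\in L^2(\Omega)$. Suppose that a trajectory $y$ on $[0,T]$ satisfies*

$$
\langle y,z\rangle_{0,T}=(w,z(t_1)) \tag{2.2}
$$

*for all $z\in\mathcal N$. Then $u_y=\chi_\omega\varphi$ on $(0,t_1)$, where $\varphi$ satisfies Dirichlet conditions and*

$$
\partial_t\varphi+\partial_x^2\varphi=\nu y,\qquad \|\varphi(t_1)\|\le\|w\|+C\langle y,y\rangle_{0,T}^{1/2}.
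$$

*If (2.2) holds for all trajectories with $z(T)=0$, then also $\varphi(0)=0$.*

*Proof.* Continue each trajectory $z$ on $[0,t_1]$ to zero at time $T$ by Lemma 2.1(i). Then $\langle y,z\rangle_{t_1,T}$ is a bounded linear functional of $z(t_1)$. So (2.2) becomes $\langle y,z\rangle_{0,t_1}=(w_1,z(t_1))$, where $w_1$ obeys the stated bound.

Let $\varphi$ solve the adjoint equation with $\varphi(t_1)=w_1$. Integrating $\frac d{dt}(\varphi,z)$, we obtain

$$
\int_0^{t_1}(u_y-\chi_\omega\varphi,u_z)\,dt=(\varphi(0),z(0)).
$$

Under the first hypothesis this holds for $z(0)=0$ and arbitrary $u_z$. Under the second, $z(0)$ is arbitrary too. $\square$

**Lemma 2.3.** *For $0<t_1<T$, the map $y_0\mapsto y^*(t_1)$ has dense range in $L^2(\Omega)$.*

*Proof.* Let $w$ be orthogonal to the range. Choose $y\in\mathcal N$ so that (2.2) holds for all $z\in\mathcal N$. Both sides of (2.2) vanish when $z$ is an optimal trajectory. Hence (2.2) holds for all trajectories with $z(T)=0$.

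By Lemma 2.2, the pair $Z=(y,\varphi)$ satisfies

$$
Z(0)=0,\qquad\|Z'+\mathcal AZ\|\le C\|Z\|\ \text{ on }(0,t_1),
$$

where $\mathcal A=\operatorname{diag}(-\partial_x^2,\partial_x^2)$ with Dirichlet conditions is self-adjoint. Moreover, $Z$ is in $H^{2,1}$ away from $t_1$.

Fix $t_2<t_1$ and a smooth function $\vartheta$ equal to $1$ on $[0,t_2]$ and to $0$ near $t_1$. Put $\Phi=\lambda(t-t_1)^2/2$ and $Y=e^\Phi\vartheta Z$. Since $Y$ vanishes at both ends of $[0,t_1]$,

$$
\begin{aligned}
\lambda\int\|Y\|^2&=2\int\big(Y',(\mathcal A-\Phi')Y\big)\le\int\|Y'+(\mathcal A-\Phi')Y\|^2\\
&\le C\int\|Y\|^2+Ce^{2\Phi(t_2)},
\end{aligned}
$$

with $C$ independent of $\lambda>0$. As $\Phi$ is decreasing, $(\lambda-C)\int_0^{t_2}\|Z\|^2\le C$ for large $\lambda$. Thus $Z=0$ on $[0,t_2]$.

It follows that $y(t_1)=0$. Taking $z=y$ in (2.2) gives $y=0$. Finally, take for $z$ the trajectory which starts at $w$, is uncontrolled up to $t_1$, and is then steered to zero. This gives $(w,e^{t_1\partial_x^2}w)=0$, so $w=0$. $\square$

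## 3. Parametrization of the trajectories that end at zero

We now use the reversed time $s=T-t$, ranging over $\mathbb R$. The heat operator becomes $P=-\partial_s-\partial_x^2$.

Let $\mathcal Z$ consist of the real functions $z\in H^{2,1}(\Omega\times\mathbb R)$ which satisfy the Dirichlet conditions and $Pz=0$ in $G\times\mathbb R$. It is a Hilbert space with

$$
\langle y,z\rangle=\iint(Py\,Pz+\nu yz)=\iint(y_sz_s+y_{xx}z_{xx}+\nu yz).
$$

Let $\mathcal Z_0$ be the subspace of functions vanishing on $G\times\mathbb R$, and $\mathcal Z_+$ the subspace of those vanishing for $s<0$.

Put $\hat z=\int e^{-ps}z\,ds$, where $p=i\xi$ unless stated otherwise. All powers are principal. Functions in $L^2(\mathbb R_+)$ are extended by zero, and their transforms form the Hardy space $\mathbb H^2$ of the half-plane $\operatorname{Re}p>0$. We have $\langle y,z\rangle=\frac1{2\pi}\int\langle\hat y,\hat z\rangle_\xi\,d\xi$, where, for $Y,Z\in H^2\cap H_0^1(\Omega)$,

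$$
\begin{aligned}
\langle Y,Z\rangle_\xi&=(Y'',Z'')+(\xi^2+\nu)(Y,Z)\\
&=(pY+Y'',pZ+Z'')+\nu(Y,Z).
\end{aligned} \tag{3.1}
$$

To a gap with centre $x_*$ and radius $\ell$ we attach the functions

$$
(1+p)^{-3/4}e^{-\ell\sqrt p}\cos\big(\sqrt p\,(x-x_*)\big),\qquad
(1+p)^{-1/4}e^{-\ell\sqrt p}\,\frac{\sin\big(\sqrt p\,(x-x_*)\big)}{\sqrt p},
$$

extended by zero to the other gaps. If the gap touches $\partial\Omega$, we keep only the second. This produces $n$ functions $f_1,\dots,f_n$. They form a basis of the solutions of $Y''+pY=0$ in $G$ that vanish on $\partial G\cap\partial\Omega$.

For $\operatorname{Re}p\ge0$ we have $|\operatorname{Im}\sqrt p|\le\operatorname{Re}\sqrt p$ and

$$
|f_j|+|1+p|^{-1/2}|\partial_xf_j|\le C|1+p|^{-3/4}e^{-\ell(\operatorname{Re}\sqrt p-|\operatorname{Im}\sqrt p|)}. \tag{3.2}
$$

If $a\in\Gamma$ is an end of the gap of $f_j$, set $\gamma_{ja}=1$ in the cosine case and $\gamma_{ja}=i\operatorname{sgn}(a-x_a)$ in the sine case. Otherwise set $\gamma_{ja}=0$. The matrix

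$$
D_{jk}=\sqrt2\sum_{a\in\Gamma}\gamma_{ka}\overline{\gamma_{ja}}
$$

is diagonal with positive entries.

Let $V_0=\{Y\in H^2\cap H_0^1(\Omega);\ Y=0\text{ on }G\}$. Define $E_j(\xi)\in H^2\cap H_0^1(\Omega)$ as the extension of $f_j$ which is $\langle\cdot,\cdot\rangle_\xi$-orthogonal to $V_0$. It is continuous in $\xi$, and $E_j(-\xi)=\overline{E_j(\xi)}$. Put

$$
\Psi_j=-pE_j-E_j'',\qquad\rho_{jk}(\xi)=\langle E_k,E_j\rangle_\xi,\qquad X_a=\chi_{I_a}\,p^{-3/4}e^{-\zeta_a\sqrt p},
$$

and write $[Y]_\xi=(1+|\xi|)\|Y\|_{L^2(\omega)}+\|Y''\|_{L^2(\omega)}$.

**Lemma 3.1.** *For $\xi\ge1$,*

$$
\Big[\Psi_j+(1+i)\sum_{a\in\Gamma}\gamma_{ja}\,pX_a\Big]_\xi\le C. \tag{3.3}
$$

*For all real $\xi$,*

$$
[\Psi_j]_\xi\le C(1+|\xi|),\qquad \|E_j\|+|\rho(\xi)-D|\le\frac C{1+|\xi|},\qquad \rho(\xi)\ge c>0. \tag{3.4}
$$

*Proof.* Let $\xi\ge1$ and $\lambda=\sqrt p$, so that $\bar\lambda=-i\lambda$. Call a term *negligible* if it is $O(e^{-c\sqrt\xi})$.

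Near an end $a\in\Gamma$ of the gap of $f_j$, use the coordinate $\eta=|x-x_a|-\ell_a$. Up to negligible terms, $f_j$ has the same value and derivative at $\eta=0$ as $He^{\bar\lambda\eta}$, where

$$
H=\tfrac12\gamma_{ja}\,p^{-3/4}e^{-(1+i)\ell_a\lambda}\big(1+O(\xi^{-1})\big).
$$

The exponential here has modulus one. The function

$$
H\big((1+i)e^{-\lambda\eta}-ie^{-\bar\lambda\eta}\big) \tag{3.5}
$$

also has value $H$ and derivative $\bar\lambda H$ at $\eta=0$. It is annihilated by $\partial_x^4+\xi^2$, and its norm in $L^2(I_a)$ is $O(\xi^{-1})$.

Add a negligible affine function to (3.5), so that it matches $f_j$ exactly to first order. Then multiply by a fixed cut-off which equals $1$ near $a$ and $0$ on the far half of $I_a$. Doing this at each end in $\Gamma$ of the gap, we obtain an extension $E_j^0\in H^2\cap H_0^1(\Omega)$ of $f_j$. For $Y\in V_0$, integration by parts gives

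$$
|\langle E_j^0,Y\rangle_\xi|\le\|(\partial_x^4+\xi^2+\nu)E_j^0\|_{L^2(\omega)}\|Y\|\le C\xi^{-2}\langle Y,Y\rangle_\xi^{1/2}.
$$

Take $Y=E_j^0-E_j$. By (3.1), $\|\Psi_j+(p+\partial_x^2)E_j^0\|\le C\xi^{-2}$.

The operator $p+\partial_x^2$ maps (3.5) to $2(1+i)pHe^{-\lambda\eta}$, and $\zeta_a=\eta+(1+i)\ell_a$. Moreover, up to negligible terms,

$$
\|pX_a\|^2=\sqrt\xi\int_0^\infty e^{-\sqrt{2\xi}\,\eta}d\eta=\frac1{\sqrt2},\qquad (pX_a,pX_{a'})=0\quad(a\ne a'). \tag{3.6}
$$

Hence the function inside the brackets in (3.3) has $L^2$ norm $O(\xi^{-1})$. In particular, $\xi\|E_j\|\le\|\Psi_j\|\le C$.

In $\omega$ we have $(\partial_x^4+\xi^2+\nu)E_j=0$, that is, $\Psi_j''=p\Psi_j+\nu E_j$. Also $X_a''=pX_a$ there. This bounds the second derivative and proves (3.3).

The first two estimates in (3.4) follow for $\xi\ge1$ from (3.1), (3.3) and (3.6). They extend to all $\xi$ by conjugation and continuity. Finally, $\rho(\xi)$ is continuous and positive definite, and tends to $D$ at infinity. $\square$

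The form $(Y'',Z'')+\nu(Y,Z)$ on $V_0$ has real eigenfunctions $\phi_k$, which form an orthonormal basis of $L^2(\omega)$. Denote the eigenvalues by $b_k^2$, with $b_k>0$. The min-max principle gives $b_k\ge\pi^2k^2$. Since $\phi_k''''=(b_k^2-\nu)\phi_k$ in $\omega$, the derivatives of $\phi_k$ up to order three are bounded there by $Cb_k^2$. Also, $\phi_k''=0$ on $\partial\omega\cap\partial\Omega$.

For $v\in L^2(\mathbb R)^n$, define $\mathcal Ev\in\mathcal Z$ by $\widehat{\mathcal Ev}=\sum_j\hat v_jE_j$. It is orthogonal to $\mathcal Z_0$. By (3.4), its norm is comparable to that of $v$.

**Lemma 3.2.** *There are functions $\psi_k(s)=\mu_ke^{-b_ks}$ on $\mathbb R_+$, with $\mu_k\in\mathbb R^n$ and $|\mu_k|\le Ce^{-c\sqrt{b_k}}$, for which the following holds. For $v\in L^2(\mathbb R_+)^n$ put*

$$
\mathcal Bv=\sum_k(v,\psi_k)_{L^2}\,e^{-b_k|s|}\phi_k,\qquad\mathcal E_+v=\mathcal Ev-\mathcal Bv.
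$$

*Then $\mathcal Z_+$ is the orthogonal sum of $\mathcal Z_0\cap\mathcal Z_+$ and the range of $\mathcal E_+$. Moreover,*

$$
\langle\mathcal E_+v,\mathcal E_+\tilde v\rangle=\big((D+\mathcal S)v,\tilde v\big)_{L^2}, \tag{3.7}
$$

*where $D+\mathcal S\ge c>0$ and $\mathcal S$ is bounded from $L^2(\mathbb R_+)^n$ to $H^1(\mathbb R_+)^n$.*

*Proof.* Let $v\in L^2(\mathbb R_+)^n$. By (3.2), $\sum_j\hat v_jf_j\in\mathbb H^2$ for each $x\in G$. So $\mathcal Ev=0$ in $G$ for $s<0$.

To compute $\mathcal Ev$ in $\omega$, integrate by parts in $\langle E_j,\phi_k\rangle_\xi=0$. With the derivatives of $\phi_k$ taken from within $\omega$, this gives

$$
(b_k^2+\xi^2)(E_j,\phi_k)=d_{jk}(p):=\sum_{a\in\Gamma}\operatorname{sgn}(a-x_a)\big(\phi_k''\,\partial_xf_j-\phi_k'''f_j\big)(a).
$$

By (3.2), $d_{jk}$ is bounded and holomorphic in $\operatorname{Re}p>0$, and $|d_{jk}(b_k)|\le Cb_k^2e^{-c\sqrt{b_k}}$.

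Thus $(\mathcal Ev,\phi_k)$ is the convolution of $e^{-b_k|s|}/(2b_k)$ with the function in $L^2(\mathbb R_+)$ whose transform is $\sum_jd_{jk}\hat v_j$. For $s\le0$ it equals

$$
\frac{e^{b_ks}}{2b_k}\sum_jd_{jk}(b_k)\hat v_j(b_k).
$$

Choose $\mu_k=(d_{jk}(b_k))_j/(2b_k)$. Then $\mathcal Bv\in\mathcal Z_0$ and $\mathcal Ev=\mathcal Bv$ for $s\le0$. Hence $\mathcal E_+v\in\mathcal Z_+$.

Since $e^{-b_ks}$ is annihilated by $-\partial_s^2+b_k^2$, the function $\mathcal Bv$ is orthogonal to $\mathcal Z_0\cap\mathcal Z_+$. Therefore so is $\mathcal E_+v$.

Conversely, let $z\in\mathcal Z_+$. For almost every $\xi$ we can write $\hat z=\sum_j\hat v_jf_j$ on $G$. Then $\hat z-\sum_j\hat v_jE_j\in V_0$, so $c|\hat v|^2\le\langle\hat z,\hat z\rangle_\xi$. Thus $v\in L^2(\mathbb R)^n$.

Evaluating $z$ or $z_x$ at the centre of the gap shows that $\Lambda_j\hat v_j\in\mathbb H^2$, where $\Lambda_j$ is $(1+p)^{-3/4}e^{-\ell\sqrt p}$ or $(1+p)^{-1/4}e^{-\ell\sqrt p}$. This function is bounded, continuous and without zeros on the closed half-plane, and $p^{-1}\log\Lambda_j(p)\to0$ as $p\to+\infty$. It is therefore outer. Smirnov's theorem [8, Chapter II] says that the quotient of an $\mathbb H^2$ function by an outer function lies in $\mathbb H^2$ if its boundary values are square integrable. Hence $v\in L^2(\mathbb R_+)^n$, and $z-\mathcal E_+v\in\mathcal Z_0\cap\mathcal Z_+$.

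Finally, the ranges of $\mathcal E$ and $\mathcal B$ are orthogonal. This gives (3.7) with

$$
\mathcal Sv=\mathcal F^{-1}\big[(\rho-D)\hat v\big]\big|_{\mathbb R_+}+\sum_k2b_k(v,\psi_k)_{L^2}\,\psi_k,
$$

where $\mathcal F^{-1}$ is the inverse Fourier transform. Both claims about $\mathcal S$ follow from (3.4) and the decay of $\mu_k$. $\square$

## 4. Explicit expression of the optimal control near the ending time

We begin with the properties of the functions (1.3).

**Lemma 4.1.** *Extended by zero to $s<0$, the function $W_a$ is bounded and has Fourier transform $X_a$ in the sense of distributions. The transform of $\overline{W_a}$ is obtained by replacing $\zeta_a$ by $\bar\zeta_a$. For $0<s\le T$ and $j,k\ge0$,*

$$
\|\partial_x^j\partial_s^kW_a(\cdot,s)\|^2_{L^2(\omega)}\le C_{jk}\,s^{1-2j-4k}. \tag{4.1}
$$

*Write $\ell=\ell_a$ and $\eta=|x-a|$ for $x\in\bar I_a$. Then $|W_a|\le Ce^{-\ell\eta/2s}$. For each $K>0$, uniformly in $\eta\le Ks$ as $s\to0$,*

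$$
W_a(x,s)=\Big(\frac2{\pi(1+i)\ell}\Big)^{1/2}e^{-\ell\eta/2s}\,e^{-i\ell(\ell+\eta)/2s}+o(1). \tag{4.2}
$$

*Proof.* The factor after $e^{-\zeta_a^2/4s}$ in (1.3) is smooth and bounded on $\bar I_a\times[0,\infty)$. It equals $(2/(\pi\zeta_a))^{1/2}$ at $s=0$. Since

$$
\zeta_a^2=2\ell\eta+\eta^2+2i\ell(\ell+\eta),
$$

we obtain boundedness, (4.2), and $|\partial_x^j\partial_s^kW_a|\le C_{jk}s^{-j-2k}e^{-\ell\eta/2s}$ for $s\le T$. The last bound gives (4.1).

Now replace $\zeta_a$ in (1.3) by a real number $\zeta>0$. The substitution $r=s\theta$ turns the expression into

$$
\frac1{\pi\sqrt s}\int_0^\infty r^{-1/2}e^{-(\zeta+r)^2/4s}\,dr.
$$

The Laplace transform of $(\pi s)^{-1/2}e^{-\zeta^2/4s}$ is $p^{-1/2}e^{-\zeta\sqrt p}$. So the transform of this expression is $p^{-3/4}e^{-\zeta\sqrt p}$ for $\operatorname{Re}p>0$. The identity extends to $|\arg\zeta|\le\pi/4$ by analyticity and continuity. We may then let $\operatorname{Re}p\to0$, because the transform is dominated by $|\operatorname{Im}p|^{-3/4}$. $\square$

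For $F\in L^2(\Omega\times\mathbb R_+)$, define $z_F\in\mathcal Z_+$ by

$$
\langle z_F,z\rangle=\iint Fz\qquad\forall z\in\mathcal Z_+. \tag{4.3}
$$

By Lemma 3.2, $z_F=\mathcal E_+v_F+z_0$ with $z_0\in\mathcal Z_0\cap\mathcal Z_+$. For $\alpha\in\mathbb R^n$ put

$$
\kappa_a(\alpha)=-2(1+i)\sum_j\gamma_{ja}\alpha_j.
$$

The map $\alpha\mapsto(\kappa_a(\alpha))_{a\in\Gamma}$ is injective, because $D$ is invertible.

**Proposition 4.1.** *We have $v_F\in H^1(\mathbb R_+)^n$. With $\alpha=v_F(0)$,*

$$
|\alpha|+\Big\|Pz_F-\sum_a\operatorname{Re}\big[\kappa_a(\alpha)W_a\big]\Big\|_{H^{2,1}(\omega\times(0,T))}\le C\|F\|_{L^2}.
$$

*Proof.* First test (4.3) with $\mathcal Z_0\cap\mathcal Z_+$. The coefficients $c_k(s)=(z_0(s),\phi_k)$ satisfy $-c_k''+b_k^2c_k=(F,\phi_k)$ on $\mathbb R_+$, with $c_k(0)=0$. Hence

$$
\sum_k\int_0^\infty\big(|c_k''|^2+2b_k^2|c_k'|^2+b_k^4|c_k|^2\big)ds\le\|F\|^2_{L^2}.
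$$

This bounds $\partial_s^2z_0$, $\partial_s\partial_x^2z_0$ and $\partial_x^4z_0$ in $L^2(\omega\times\mathbb R_+)$. So $Pz_0$ has norm at most $C\|F\|_{L^2}$ in $H^{2,1}(\omega\times\mathbb R_+)$.

Next test (4.3) with the range of $\mathcal E_+$. With $L^2$ adjoints, we get

$$
(D+\mathcal S)v_F=q_F:=(\mathcal E^*F)|_{\mathbb R_+}-\mathcal B^*F. \tag{4.4}
$$

The $j$-th component of $\mathcal E^*F$ has transform $(\hat F,E_j)$. By (3.4) and the decay of $\mu_k$, we have $\|q_F\|_{H^1}\le C\|F\|_{L^2}$. Coercivity of $D+\mathcal S$ bounds $v_F$ in $L^2$. The identity $v_F=D^{-1}(q_F-\mathcal Sv_F)$ then gives

$$
\|v_F\|_{H^1(\mathbb R_+)}\le C\|F\|_{L^2}.
$$

The decay of $\mu_k$ also bounds $P\mathcal Bv_F$ in $H^{2,1}(\omega\times\mathbb R_+)$.

It remains to treat $P\mathcal Ev_F$, whose transform is $\sum_j\hat v_{F,j}\Psi_j$. Write

$$
\hat v_F=\frac\alpha{1+p}+\hat w,\qquad\|w\|_{H^1(\mathbb R)}\le C\|F\|_{L^2}.
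$$

Let $Y$ be the transform of $P\mathcal Ev_F-\sum_a\operatorname{Re}[\kappa_a(\alpha)W_a]$. For $\xi\ge1$ we have $[X_a]_\xi\le C$. In the same range the transform of $\overline{W_a}$ is exponentially small, since $\operatorname{Re}(\bar\zeta_a\sqrt p)\ge\ell_a\sqrt{2\xi}$. Lemma 3.1 therefore yields

$$
[Y]_\xi\le C\big(\xi|\hat w|+|\alpha|/\xi\big)\qquad(\xi\ge1).
$$

The right side is square integrable, and the range $\xi\le-1$ follows by conjugation. So the frequencies $|\xi|\ge1$ contribute a function in $H^{2,1}(\omega\times\mathbb R)$.

On $|\xi|\le1$, $Y$ is integrable with values in $H^2(\omega)$. These frequencies contribute a function in $C^1([0,T];H^2(\omega))$. Both contributions have norm at most $C\|F\|_{L^2}$. $\square$

**Theorem 4.1.** *For every $y_0\in L^2(\Omega)$, the optimal control of $(\mathcal P_\infty)$ has a unique decomposition (1.4) with $\kappa_a\in\mathbb C$ and $R\in H^{2,1}(\omega\times(0,T))$. There is a linear map $\alpha_T:L^2(\Omega)\to\mathbb R^n$ such that $\kappa_a=\kappa_a(\alpha_Ty_0)$, and*

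$$
|\alpha_Ty_0|+\|R\|_{H^{2,1}(\omega\times(0,T))}\le C\|y_0\|,
$$

*where $C$ depends only on $\omega$, $T$ and $\nu$.*

*Proof.* In this proof we use the original time $t$. Apply Lemma 2.2 with $w=0$ and $t_1=7T/8$. On $(0,3T/4)$ it gives $u^*=\chi_\omega\varphi$, where

$$
\|\varphi\|_{H^{2,1}(\Omega\times(0,3T/4))}\le C\|y_0\|. \tag{4.5}
$$

We show that $y^*$ agrees on $[T/2,T]$ with some $z_F$. Let $\vartheta(t)$ be smooth, equal to $0$ near $t=0$ and to $1$ for $t\ge T/4$. By Lemma 2.1(i), there is $u_1\in C_c^\infty(\omega\times(T/4,T/2))$, of $H^{2,1}$ norm at most $C\|y_0\|$, such that the control $(1-\vartheta)u^*+u_1$ steers $y_0$ to zero at time $T/2$.

Let $\tilde y$ be the trajectory with $\tilde y(0)=0$ and control $\vartheta u^*-u_1$. It equals $y^*$ on $[T/2,T]$, and its extension by zero lies in $\mathcal Z_+$. For $t<3T/4$ its control is $\chi_\omega\tilde\varphi$, where $\tilde\varphi=\vartheta\varphi-u_1$. Set

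$$
F=\nu\tilde y-\partial_t\tilde\varphi-\partial_x^2\tilde\varphi\qquad\text{for }0<t<3T/4,
$$

and $F=0$ elsewhere. Then $F=0$ for $t>T/2$, and $\|F\|_{L^2}\le C\|y_0\|$.

Given $z\in\mathcal Z_+$, let $z_1\in\mathcal Z_+$ agree with $z$ for $t\le T/2$ and vanish for $t\ge3T/4$. Such a function exists by Lemma 2.1. Integration by parts gives

$$
\langle\tilde y,z_1\rangle=\iint Fz_1=\iint Fz.
$$

The difference $z-z_1$ is supported in $[T/2,T]$, so $\langle\tilde y,z-z_1\rangle=0$ by (2.1). Thus $\tilde y=z_F$.

Proposition 4.1 gives the decomposition and the estimate on $(T/2,T)$. They extend to $(0,T)$ by (4.5) and (4.1).

For uniqueness, note that a function in $H^{2,1}$ is continuous on each $\bar I_a\times[0,T]$. By Lemma 4.1, $\sum_{a'}\operatorname{Re}[\kappa_{a'}W_{a'}(a,s)]$ has a limit as $s\to0$ only if $\kappa_a=0$. $\square$

**Corollary 4.1.** *There is $L_*=L_*(\omega,T,\nu)$ such that $\|u^*\|_{L^\infty(Q)}\le L_*\|y_0\|$ for all $y_0\in L^2(\Omega)$. If $L\ge L_*$, the optimal control of $(\mathcal P)$ is $u^*$.*

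*Proof.* The functions $W_a$ are bounded, and $H^{2,1}(\omega\times(0,T))$ embeds in $L^\infty$. Hence $u^*$ satisfies the bound, and it is admissible for $(\mathcal P)$ when $L\ge L_*$. $\square$

**Theorem 4.2.** *For every $T>0$, the map $\alpha_T$ is onto $\mathbb R^n$. Hence*

$$
\mathcal X=\{y_0\in L^2(\Omega)\ ;\ \kappa_a=0\text{ for all }a\in\Gamma\}
$$

*is a closed subspace of codimension $n$. In particular, at least $n$ of the functions $\sin k\pi x$ lie outside $\mathcal X$.*

*Proof.* Suppose that $\beta\in\mathbb R^n$ and $\beta\cdot D\alpha_T=0$. We must show that $\beta=0$.

Let $0<T'<T$. Uniqueness in Theorem 4.1 gives $\alpha_Ty_0=\alpha_{T'}y^*(T-T')$. By Lemma 2.3, it follows that $\beta\cdot D\alpha_{T'}=0$.

Return to the variable $s$, and let $F$ vanish outside $G\times(T',\infty)$. By (4.3), the restriction of $z_F$ to $0\le s\le T'$ satisfies (2.1) for the horizon $T'$. It is therefore an optimal trajectory, and so $\beta\cdot Dv_F(0)=0$.

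By Lemma 3.2, the functional $q\mapsto\beta\cdot\big(\mathcal S(D+\mathcal S)^{-1}q\big)(0)$ is bounded on $L^2(\mathbb R_+)^n$. Let $w$ represent it; $w$ does not depend on $T'$. Since $\mathcal B^*F=0$, equation (4.4) and Plancherel's theorem give

$$
0=\beta\cdot q_F(0)-(w,q_F)_{L^2}=\iint_{G\times\mathbb R}Fz^\sharp,\qquad\text{where }\ \widehat{z^\sharp}=\sum_j(\beta_j-\hat w_j)f_j.
$$

By (3.2), $\widehat{z^\sharp}$ is bounded in $\mathbb H^2$ uniformly in $x\in G$. So $z^\sharp$ belongs to $L^2(G\times\mathbb R)$ and vanishes for $s<0$. It also vanishes for $s>0$, because $F$ and $T'$ are arbitrary.

The $f_j$ are linearly independent, so $\hat w=\beta$ almost everywhere on the imaginary axis. As $\hat w$ is square integrable, $\beta=0$. $\square$

## 5. Error bounds for piecewise polynomial approximation of the optimal control

In this section $y_0\in L^2(\Omega)\setminus\mathcal X$, and constants may depend on $y_0$. We write $A\asymp B$ if $cB\le A\le CB$.

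Fix $a$ with $\kappa_a\ne0$, and put $\ell=\ell_a$. On $I_a\times(0,T)$ we use the coordinates $\eta=|x-a|$ and $s=T-t$. Let $g=u^*-R(a,T)$. All approximation classes below are invariant under addition of constants, so lower bounds may be proved for $g$.

By Theorem 4.1 and (4.1),

$$
\|\partial_xg(\cdot,s)\|^2_{L^2(I_a)}\le\frac Cs,\qquad\int_\sigma^{2\sigma}\|\partial_sg(\cdot,s)\|^2_{L^2(I_a)}ds\le\frac C{\sigma^2}. \tag{5.1}
$$

By Lemma 4.1 and the continuity of $R$, there are $A>0$ and $\phi_0\in\mathbb R$ such that, for each $K$,

$$
g=Ae^{-\ell\eta/2s}\cos\Phi+o(1),\qquad\Phi=\frac{\ell(\ell+\eta)}{2s}-\phi_0, \tag{5.2}
$$

uniformly in $\eta\le Ks$ as $s\to0$. Hence there are $g_0,s_0>0$, depending on $K$, such that in the wedge $\{\eta\le Ks,\ s\le s_0\}$ we have $\pm g\ge g_0$ wherever $\pm\cos\Phi\ge\frac12$.

A *wave* is an open segment in this wedge, parallel to one of the axes, along which $\Phi$ runs through an interval $(2\pi j-\frac\pi2,\,2\pi j+\frac{3\pi}2)$ with $j\in\mathbb Z$. Primes denote derivatives along the segment.

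**Lemma 5.1.** *Let $S$ be a wave on which $g\in H^1(S)$, and let $U\in L^2(S)$.*

*(i) If $U\ge0$ on $S$ or $U\le0$ on $S$, then $\int_S|g-U|^2\ge2g_0^2/\sup_S|\Phi'|$.*

*(ii) If $U$ takes at most $k$ values on $S$, then $\int_S|g-U|\,|g'|\ge g_0^2/k$.*

*Proof.* Each of the sets $\{\pm\cos\Phi\ge\frac12\}$ has length at least $2\pi/(3\sup_S|\Phi'|)$. In case (i), $|g-U|\ge g_0$ on one of them.

For (ii), let $d(\lambda)$ be the distance from $\lambda$ to the values of $U$. The range of $g$ contains $[-g_0,g_0]$, and the set $\{d\le\theta\}$ has measure at most $2k\theta$. Therefore

$$
\int_Sd(g)|g'|\ge\int_{-g_0}^{g_0}d(\lambda)\,d\lambda\ge\int_0^{g_0/k}(2g_0-2k\theta)\,d\theta=\frac{g_0^2}k.
$$

Since $|g-U|\ge d(g)$, the claim follows. $\square$

Consider a function $U:(0,T)\to L^2(\Omega)$ which is piecewise polynomial in time. A time cell on which it has degree $r$ is said to carry $r+1$ degrees of freedom. Let $N_\sigma$ be the total number carried by the cells that meet $\{\sigma<s<2\sigma\}$, and put

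$$
B_\sigma=\{0<\eta<\sigma<s<2\sigma\}.
$$

**Lemma 5.2.** *There are $c,c_1,\sigma_0>0$, independent of $U$, such that the following hold for $\sigma\le\sigma_0$.*

*(i) If $N_\sigma\le c_1/(2\sigma)$, then $\|g-U\|_{L^2(B_\sigma)}\ge c\sigma$.*

*(ii) If $U$ is piecewise constant in time, then $\|g-U\|_{L^2(B_\sigma)}\ge c\,(N_\sigma+\sigma^{-1})^{-1}$.*

*Proof.* Take $K=1$. On each line $\eta=\text{const}$ in $B_\sigma$, the phase varies by at least $\ell^2/(4\sigma)$, and $|\partial_s\Phi|\le C\sigma^{-2}$. For suitable $c_1$ and $\sigma_0$, the line thus contains $M=\lceil c_1/\sigma\rceil$ disjoint waves.

(i) The number of nodes and isolated zeros of $U$ on the line is at most $N_\sigma$. So $U$ keeps its sign on at least $M/2$ waves. By Lemma 5.1(i), the squared error on the line is at least $cM\sigma^2\ge c\sigma$. Now integrate over $0<\eta<\sigma$.

(ii) Let $k_i$ cells meet the $i$-th wave. Then $\sum k_i\le N_\sigma+M$, and hence $\sum k_i^{-1}\ge M^2/(N_\sigma+M)$. Apply Lemma 5.1(ii) on almost every line and integrate in $\eta$. This gives

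$$
\|g-U\|_{L^2(B_\sigma)}\|\partial_sg\|_{L^2(B_\sigma)}\ge\frac{\sigma g_0^2M^2}{N_\sigma+M}.
$$

The claim follows from (5.1). $\square$

As in [18], we use spatial meshes which have the points of $\Gamma$ among their nodes, and whose cell lengths lie in $[h/\varrho,h]$ for a fixed $\varrho\ge1$. The time step $\tau$ is uniform. Let $S^{r,r'}_{h\tau}$ be the space of functions which on each space-time cell are polynomials of degree at most $r$ in $x$ and at most $r'$ in $t$. No continuity is required.

**Theorem 5.1.** *Let $y_0\in L^2(\Omega)\setminus\mathcal X$ and fix $r,r'\ge0$. For all sufficiently small $h$ and $\tau$,*

$$
\min_{U\in S^{r,r'}_{h\tau}}\|u^*-U\|^2_{L^2(Q)}\asymp
\begin{cases}h^2|\log h|+\tau,&r=0,\\ h^2+\tau,&r\ge1.\end{cases}
$$

*Proof. Lower bounds.* It suffices to bound the error from below by each term separately.

We have $N_\sigma\le(r'+1)(\sigma/\tau+2)$. So Lemma 5.2(i) applies with $\sigma=\varepsilon\sqrt\tau$ for a small fixed $\varepsilon$. It gives the bound $c\tau$.

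Next take $K=4\pi(r+2)/\ell$. For each $s\le s_0$, the segment $0<\eta<Ks$ contains $r+1$ disjoint waves, on which $|\Phi'|=\ell/(2s)$. If $Ks\le h/\varrho$, then $U(\cdot,s)$ is a single polynomial on this segment, so it keeps its sign on one of the waves. By Lemma 5.1(i), the squared error at time $s$ is at least $cs$. Integration in $s$ gives $ch^2$.

Now let $r=0$ and $h\le s\le s_0$. Then $U(\cdot,s)$ takes at most $Cs/h$ values on a wave. By Lemma 5.1(ii) and (5.1),

$$
\|g(\cdot,s)-U(\cdot,s)\|^2_{L^2(I_a)}\ge c\,(h/s)^2s=ch^2/s.
$$

Integration over $h\le s\le s_0$ gives $ch^2|\log h|$.

*Upper bounds.* The $L^2$ projections in $x$ and in $t$ commute, so their errors can be estimated separately. The control vanishes on $G$, and $R$ contributes $O(h^2+\tau^2)$.

By (4.1), the squared spatial error of each $W_a$ is at most

$$
C\int_0^T\min\Big(s,\frac{h^2}s\Big)ds\le Ch^2|\log h|\quad(r=0),\qquad
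C\int_0^T\min\Big(s,\frac{h^4}{s^3}\Big)ds\le Ch^2\quad(r\ge1).
$$

For the error in time, choose a node $s_1\in[\sqrt\tau,2\sqrt\tau]$. Approximate $W_a$ by zero for $s<s_1$ and by its cell averages for $s>s_1$. The squared error is at most

$$
C\int_0^{s_1}s\,ds+C\tau^2\int_{s_1}^Ts^{-3}ds\le C\tau.\qquad\square
$$

We next leave the space variable undiscretized and allow any time grid. Let $\delta_N$ be the infimum of $\|u^*-U\|_{L^2(Q)}$ over all $U$ that are piecewise polynomial in time with at most $N$ degrees of freedom. Both the grid and the degrees may depend on $u^*$. Let $\delta_N^0$ be the same infimum over piecewise constant $U$.

**Theorem 5.2.** *Let $y_0\in L^2(\Omega)\setminus\mathcal X$. For all sufficiently large $N$,*

$$
\delta_N\asymp N^{-1},\qquad\delta_N^0\asymp N^{-1}(\log N)^{3/2}.
$$

*Proof. Lower bounds.* Lemma 5.2(i) with $\sigma=c_1/(2N)$ gives $\delta_N\ge c/N$.

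For $\delta_N^0$, use the disjoint sets $B_\sigma$ with $\sigma=2^{-j}\in[N^{-1/2},N^{-1/4}]$. Their number is $j_0\asymp\log N$, and $\sum_\sigma(N_\sigma+\sigma^{-1})\le CN$. By Lemma 5.2(ii) and convexity, the squared error is at least

$$
c\sum_\sigma(N_\sigma+\sigma^{-1})^{-2}\ge c\,j_0^3N^{-2}.
$$

*Upper bounds.* Let $j_1=\lceil\log_2N\rceil$ and $\sigma_j=2^{-j}T$. Approximate $R$ by its averages on a uniform grid with $N$ cells. Approximate each $W_a$ by zero for $s<\sigma_{j_1}$. Both squared errors are $O(N^{-2})$.

For $1\le j\le j_1$, divide $[\sigma_j,2\sigma_j]$ into $M_j$ equal cells. By (4.1), the squared error for $W_a$ on this interval is at most $CM_j^{-2}$ with piecewise constants, and at most $C\sigma_j^{-2}M_j^{-4}$ with piecewise linear functions.

In the first case take $M_j=\lceil N/j_1\rceil$; the sum over $j$ is $O(j_1^3N^{-2})$. In the second take $M_j=\lceil2^{(j-j_1)/4}N\rceil$; the sum is $O(N^{-2})$. In both cases the common refinement of the grids carries $O(N)$ degrees of freedom. Replacing $N$ by a fixed fraction of $N$ finishes the proof. $\square$

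**Remark 5.1.** The assumption $y_0\notin\mathcal X$ is necessary in Theorem 5.1. For $y_0\in\mathcal X$ we have $u^*=R$, and piecewise constants give the squared error $O(h^2+\tau^2)$.

**Remark 5.2.** Theorem 5.2 also gives examples in three dimensions. Take the unit ball, the control region $\{|x|\in\omega\}$ and a radial datum. The optimal pair is radial by uniqueness, and multiplication by $|x|$ transforms the problem into $(\mathcal P_\infty)$. Averaging an approximation over spheres does not increase its error. So both orders are unchanged whenever the transformed datum lies outside $\mathcal X$.

## 6. An application to the problems $(\mathcal P^m)$ and $(\mathcal P^m_{h\tau})$

In this section $\nu=1$, $L\ge L_*$ and $0\neq y_0\in H^2(\Omega)\cap H_0^1(\Omega)$. Thus $\bar u=u^*$, and this control satisfies the Slater condition for $(\mathcal P^m)$. By [18, Theorem 2.1 and Propositions 2.1, 2.2], applied with the radii $L\|y_0\|$ and $1/m$, we have $u^m\in H^1(0,T;L^2(\Omega))$ and

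$$
u^m(t)=\frac{\chi_\omega\varphi^m(t)}{\max\{1,\ \|\chi_\omega\varphi^m(t)\|/(L\|y_0\|)\}}\qquad\text{for some }\varphi^m\in H^{2,1}(Q). \tag{6.1}
$$

To transfer the results of Section 5 to $u^m$, we need an auxiliary upper bound.

**Lemma 6.1.** *For large $m$, $\|u^m-\bar u\|^2_{L^2(Q)}\le C/\log m$.*

*Proof.* Let $V_T(w)$ be the optimal value of $(\mathcal P_\infty)$ for the horizon $T$ and the datum $w$. It is a bounded nonnegative quadratic form in $w$. Since $\bar u$ is admissible for the convex problem $(\mathcal P^m)$, strong convexity of $J$ gives

$$
\tfrac12\|u^m-\bar u\|^2_{L^2(Q)}\le V_T(y_0)-J(u^m).
$$

For $0<\delta\le1$, continue $u^m$ by the control of Lemma 2.1(ii). This shows that

$$
V_{T+\delta}(y_0)\le J(u^m)+e^{C_0/\delta}m^{-2}.
$$

Now let $(y,u)$ be optimal for the horizon $T+\delta$, and put $\theta=\|u\|_{L^2(\Omega\times(0,\delta))}$. Then $\|y(\delta)-y_0\|\le\delta\|y_0''\|+\theta\sqrt\delta$. By convexity of $V_T$,

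$$
\begin{aligned}
V_{T+\delta}(y_0)&\ge\tfrac12\theta^2+V_T(y(\delta))\\
&\ge\tfrac12\theta^2+V_T(y_0)-C(\delta+\theta\sqrt\delta)\ge V_T(y_0)-C'\delta.
\end{aligned}
$$

Combine the three estimates with $\delta=C_0/\log m$. $\square$

**Theorem 6.1.** *Let $\nu=1$, $L\ge L_*$ and $y_0\in(H^2(\Omega)\cap H_0^1(\Omega))\setminus\mathcal X$. Use the meshes of Theorem 5.1. There is $c>0$, independent of $m$, $h$ and $\tau$, with the following properties.*

*(i) For small $h$ and $\tau$, and every $m$ for which $(\mathcal P^m_{h\tau})$ is feasible,*

$$
\|\bar u-\bar U^m_{h\tau}\|^2_{L^2(Q)}\ge c\,(h^2|\log h|+\tau).
$$

*(ii) For large $m$,*

$$
\|\partial_xu^m\|^2_{L^2(\omega\times(0,T))}\ge c\log\log m,\qquad\|\partial_tu^m\|^2_{L^2(Q)}\ge c\log m.
$$

*(iii) For large $m$, every constant for which (1.2) holds satisfies $C(m)\ge c\log\log m$, however small $\bar h(m)$ and $\bar\tau(m)$ are.*

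*(iv) For every $m$, $\|u^m-\bar u\|_{L^\infty(Q)}\ge c$.*

*Proof.* (i) This follows from Theorem 5.1, because $\bar U^m_{h\tau}\in S^{0,0}_{h\tau}$.

(ii) Let $\Pi_h$ and $\Pi_\tau$ denote averaging over the cells in space and in time. Letting one mesh size tend to zero in Theorem 5.1 gives lower bounds for $\bar u-\Pi_h\bar u$ and $\bar u-\Pi_\tau\bar u$. With Lemma 6.1 and Poincaré's inequality, we obtain

$$
\begin{aligned}
ch|\log h|^{1/2}&\le\|\bar u-\Pi_h\bar u\|_{L^2(Q)}\le C(\log m)^{-1/2}+h\|\partial_xu^m\|_{L^2(\omega\times(0,T))},\\
c\tau^{1/2}&\le\|\bar u-\Pi_\tau\bar u\|_{L^2(Q)}\le C(\log m)^{-1/2}+\tau\|\partial_tu^m\|_{L^2(Q)}.
\end{aligned}
$$

In the first line use an auxiliary mesh with $h=(\log m)^{-1/2}$ and $\varrho=2$. In the second take $\tau$ between $C_1/\log m$ and $2C_1/\log m$, with $C_1$ large and fixed.

(iii) Since $\bar U^m_{h\tau}$ is piecewise constant in space, letting $\tau\to0$ in (1.2) gives $\|u^m-\Pi_hu^m\|^2_{L^2(Q)}\le C(m)h^2$ for small $h$. On the other hand, every $w\in L^2(0,T;H^1(\omega))$ satisfies

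$$
\liminf_{h\to0}h^{-2}\|w-\Pi_hw\|^2_{L^2(\omega\times(0,T))}\ge\frac1{12\varrho^2}\|\partial_xw\|^2_{L^2(\omega\times(0,T))}.
$$

This follows from Taylor's formula for smooth $w$, and from density and Poincaré's inequality in general. By (6.1) we may take $w=u^m$. Now apply (ii).

(iv) By (6.1), $u^m$ is continuous on $\bar I_a\times[0,T]$. The control $\bar u$ is continuous on $\bar I_a\times[0,T)$. By (5.2), the upper and lower limits of $\bar u(a,t)$ as $t\to T$ differ by $2A$. Hence $\|u^m-\bar u\|_{L^\infty(Q)}\ge A$. $\square$

**Remark 6.1.** The bounds of Section 5 are two-sided, whereas those of Theorem 6.1 are lower bounds only. We do not claim that the scheme of [18] attains the best approximation order, or that $\log\log m$ is the exact growth of $C(m)$. The case $L<L_*$, in which the control constraint in $(\mathcal P)$ may be active, is not covered.
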